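\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbs}{\mathbb S}
\newcommand{\bbr}{\mathbb R}
\newcommand{\RR}{\mathcal R}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Almost global target tracking on a sphere]{Almost global target tracking on a sphere: sharp coupling threshold and sharp tracking error}
\author{Claude}
\date{Autonomous unpublished manuscript}

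\begin{document}

\begin{abstract}
We study the second-order multi-agent system of Choi, Kwon and Seo for tracking a target on $\bbs^2$. Suppose first that the agents know the target's acceleration and compensate the inertial forces of its frame. We prove exponential rendezvous from almost every initial state, for all position and velocity gains $c_q,c_p>0$ and all symmetric, analytic, nonincreasing coupling weights bounded below by $-c_q/3$. The attraction may be arbitrarily strong, and the constant $1/3$ is optimal. Suppose next that the acceleration is unknown, while the target's speed, the weights and their distance derivatives are bounded. Above a gain threshold independent of the initial state and of the number of agents, almost every solution has asymptotic error $O(1/c_p)$. If the acceleration is also bounded, we determine the error to leading order for large gains and characterize the targets for which it vanishes.
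\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In a target tracking problem, a group of agents must approach a moving point by using measurements of its motion. In a flat space, linear feedback on position and velocity achieves this from every initial state, and it combines well with cooperative control \cite{Olfati}. On a sphere, the corresponding feedback has additional equilibria, and the interaction between agents can create more. One therefore has to decide which interactions can trap the group away from the target, and how much accuracy is lost when the target's acceleration is not measured.

We consider these questions for the model of Choi, Kwon and Seo \cite{CKS}. Write $\Pi_qy=y-\ip qyq$. A target is a $C^2$ curve $q_\gamma:[0,\infty)\to\bbs^2$, with velocity, acceleration and angular velocity
\[
p_\gamma=\dot q_\gamma,\qquad U_\gamma=\Pi_{q_\gamma}\dot p_\gamma,\qquad w_\gamma=q_\gamma\times p_\gamma .
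\]
The agents $(q_i,p_i)\in T\bbs^2$, $1\le i\le N$, obey
\begin{equation}\label{main}
\begin{aligned}
\dot q_i&=p_i,\\
\dot p_i&=-\|p_i\|^2q_i+\sum_{j=1}^N\frac{\sigma_{ij}}N\Pi_{q_i}q_j+c_q\Pi_{q_i}q_\gamma+c_p(w_\gamma\times q_i-p_i)+U_i .
\end{aligned}
\end{equation}
Here $c_q,c_p>0$, and the weight $\sigma_{ij}$ is a function of $\|q_i-q_j\|^2\in[0,4]$. Positive weights attract and negative weights repel. The vector $w_\gamma\times q_i$ is the regularized rotation $P_{q_\gamma\to q_i}(p_\gamma)$ of \cite{CKS}. The extra control $U_i$ is either zero or
\begin{equation}\label{Ustar}
U_i^*=2\ip{w_\gamma}{q_i}\,q_i\times p_i+\dot w_\gamma\times q_i-\ip{w_\gamma}{q_i}\Pi_{q_i}w_\gamma ,
\end{equation}
which cancels the Coriolis, Euler and centrifugal forces in the frame of the target.

\begin{definition}
The \emph{tracking error} of a solution is
\[
\RR=\limsup_{t\to\infty}\max_{1\le i\le N}\|q_i(t)-q_\gamma(t)\|.
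\]
Following \cite{CKS}, we speak of \emph{complete rendezvous} if $\RR=0$, and of \emph{practical rendezvous} if $\RR\to0$ as $c_q,c_p\to\infty$.
\end{definition}

The rendezvous theorems of \cite{CKS} concern a common constant weight $\sigma_{ij}=\sigma>0$. Theorem 2 there asserts exponential complete rendezvous if $c_q>\sigma$ or the initial energy is small. Theorem 3 treats $U_i=0$, for a target with bounded speed and acceleration. Its bound is $\RR\le\mathcal C/\mathcal D$ for large gains, where $\mathcal C$ depends on the initial data and
\[
\mathcal D=\re\Big(c_p-\sqrt{c_p^2-4c_q}\Big).
\]
We refer to the arXiv version of \cite{CKS}, in which Theorem 2 needs two corrections. First, some initial states must be excluded, because $q_i\equiv-q_\gamma$ is a solution. Second, the control printed there omits the last term of \eqref{Ustar}. The autonomous system analyzed in its proof corresponds to \eqref{Ustar}, and the conclusion can fail without that term (Appendix \ref{app}).

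Later work treats formations on a sphere \cite{Rigid} and other tracking laws on manifolds \cite{ABHY,AH,LWR,SSRS}. For one agent on a homogeneous space, almost global tracking was proved by Welde and Kumar \cite{WK}. For first-order networks on spheres of dimension at least two, Markdahl, Thunberg and Gon\c calves \cite{MTG} proved almost global consensus for a class of positive weights; see also \cite{CRMB}. Constant weights of both signs are allowed in \cite{Ling,RW,McRae}, under a bound on the condition number of a Laplacian.

Our first theorem removes both the gain condition and the energy condition of \cite{CKS}. It also finds the exact amount of repulsion that is compatible with arbitrary attraction. Let $\mathcal L$ be the graph Laplacian with weights $\sigma_{ij}(0)/N$, let $\lambda_1$ be the least eigenvalue of $c_qI+\mathcal L$, and put
\[
\mu=\tfrac12\re\Big(c_p-\sqrt{c_p^2-4\lambda_1}\Big).
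\]
For nonnegative weights, $\lambda_1=c_q$.

\begin{maintheorem}\label{thm1}
Let $c_q,c_p>0$, let the target be arbitrary, and let $U_i=U_i^*$.
\begin{enumerate}
\item Assume that the weights $\sigma_{ij}=\sigma_{ji}$ are real analytic and nonincreasing on $[0,4]$ (for example, constants), and that
\[
\sigma_{ij}\ge-\frac{c_q}3 .
\]
Then $\mu>0$, and for every initial state in an open set of full measure there is $\mathcal C>0$ such that
\begin{equation}\label{rate}
\|q_i-q_\gamma\|+\|p_i-w_\gamma\times q_i\|\le\mathcal C(1+t)e^{-\mu t},\qquad 1\le i\le N .
\end{equation}
\item For every $\kappa>1/3$ there are $N$ and constant symmetric weights $\sigma_{ij}\ge-\kappa c_q$ for which complete rendezvous fails on a nonempty open set of initial states.
\item Let $N\ge2$ and let all weights equal a constant $\sigma\in\bbr$. Then complete rendezvous occurs for almost every initial state if and only if $\sigma\ge-c_q$. If $\sigma>-c_q$, the conclusion of \textup{(1)} holds.
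\end{enumerate}
\end{maintheorem}

\begin{remark}
If the target's speed is bounded, then $\|p_i-p_\gamma\|$ also satisfies \eqref{rate}. For $1/3<\kappa<1$, the rendezvous state in (2) is still locally exponentially stable. The threshold $1/3$ is thus invisible in the linearization at that state.
\end{remark}

We turn to $U_i=0$. Angeli and Praly \cite{AP} showed that almost global stability survives sufficiently small disturbances when the unwanted equilibria are isolated and exponentially unstable. For one body on a Lie group, large-gain practical tracking by PID control is studied in \cite{MMB}. The next theorem is uniform in $N$ and in the ratio of the gains, and it needs no bound on the target's acceleration. The weights may now be nonsymmetric, signed and time-dependent. We assume that $\sigma_{ij}(t,r)$ is continuous, is $C^1$ in $r\in[0,4]$, and that
\begin{equation}\label{bounds}
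|\sigma_{ij}|+|\partial_r\sigma_{ij}|\le\Sigma,\qquad \|p_\gamma\|\le s .
\end{equation}
Put $m=\min\{c_q,c_p^2\}$.

\begin{maintheorem}\label{thm2}
There are absolute constants $\delta_0,C>0$ with the following property. Let $U_i=0$, and assume \eqref{bounds} and $\Sigma+s^2\le\delta_0m$. Then
\[
\RR\le\frac{Cs}{c_p}
\]
on an open set $\GG$ of initial states of full measure. A fixed initial state with $q_i(0)\ne-q_\gamma(0)$ for all $i$ belongs to $\GG$ whenever $m$ is large enough. In particular, practical rendezvous occurs for such a state.
\end{maintheorem}

For bounded acceleration we can identify the error. Define $S(t)\in SO(3)$ by $\dot Sx=w_\gamma\times Sx$ and $S(0)=I$. Put
\[
e=q_\gamma(0),\qquad \nu=S^{-1}p_\gamma\in e^\perp .
\]
Thus $\nu$ is the velocity of the plane curve obtained by rolling the sphere along the target's path. The error of one agent following this plane curve is
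\begin{equation}\label{flat}
\RR_0=\limsup_{t\to\infty}\|\xi_0(t)\|,\qquad \ddot\xi_0+c_p\dot\xi_0+c_q\xi_0=-\dot\nu ,
\end{equation}
whatever the initial data of $\xi_0$. Finally, set
\[
G=\begin{cases}
\dfrac1{c_q},& c_p^2\ge4c_q,\\[2mm]
\dfrac1{c_q}\coth\dfrac{\pi c_p}{2\sqrt{4c_q-c_p^2}},& c_p^2<4c_q,
\end{cases}
\qquad
\Theta=\min\Big\{\frac s{c_p},\frac a{\sqrt{c_qm}}\Big\},
\]
where $a$ is a bound for the acceleration.

\begin{maintheorem}\label{thm3}
In the setting of Theorem \ref{thm2}, assume also that $\|U_\gamma\|\le a$ and $\delta:=(\Sigma+s^2+a)/m\le\delta_0$. Then the following hold for initial states in $\GG$.
\begin{enumerate}
\item $|\RR-\RR_0|\le C\delta\RR_0$. In particular, $\RR\le(1+C\delta)aG$.
\item Complete rendezvous occurs if and only if $\nu(t+\tau)-\nu(t)\to0$ as $t\to\infty$ for every $\tau>0$. In particular, it occurs if $U_\gamma(t)\to0$.
\item Let $\RR^*$ be the supremum of $\RR$ over all targets with bounds $s,a>0$ and all initial states in the corresponding sets $\GG$. Then
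\[
C^{-1}\Theta\le\RR^*\le C\Theta .
\]
For fixed $\Sigma,s,a$, we have $\RR^*/(aG)\to1$ as $\min\{c_p,c_q/c_p\}\to\infty$.
\end{enumerate}
\end{maintheorem}

Since $\mathcal D^2\le4\sqrt{c_qm}$, the bound $O(\mathcal D^{-1})$ of \cite{CKS} improves to $O(\mathcal D^{-2})$ or better. Also, $\mathcal D$ is comparable to $\min\{c_p,c_q/c_p\}$. Part (3) therefore gives the optimal leading constant whenever the bound of \cite{CKS} tends to zero.

We comment on the proofs. The moving frame is taken from \cite{CKS}. Summing second variations over conformal vector fields is the argument of \cite{MTG}, and it is classical for harmonic maps \cite{Xin}. We apply it after minimizing the energy over rotations, and a sharp moment inequality then gives the constant $1/3$. For the converse, we use convex duality and the second variation of the identity map of $\bbs^2$ \cite{Smith} to show that no other test survives the addition of arbitrary attraction. Theorem \ref{thm2} combines a Lyapunov function with an invariant manifold argument, as in \cite{AP}. The main difficulty is to keep all constants independent of $N$ and of $c_p^2/c_q$.

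Section \ref{sec2} introduces the moving frame. Section \ref{sec3} studies the configuration energy, and Section \ref{sec4} compares the system with $U_i=0$ to \eqref{flat}. The three theorems are proved in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Preliminary: well-posedness and reference frame decomposition}\label{sec2}

\subsection{The structural system}
For either control, \eqref{main} defines a vector field on $(T\bbs^2)^N$ that is continuous in time and locally Lipschitz in the state. On bounded time intervals, $|\frac d{dt}\|p_i\|^2|\le C(1+\|p_i\|^2)$. Hence solutions are unique and global, and the time-$T$ maps are locally bi-Lipschitz homeomorphisms. In particular, they preserve null sets.

We write $f_i(t,q)=\frac1N\sum_j\sigma_{ij}\Pi_{q_i}q_j$ and $Wx=w_\gamma\times x$, so that $W=p_\gamma q_\gamma^T-q_\gamma p_\gamma^T$. Direct differentiation gives
\begin{equation}\label{frame}
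Se=q_\gamma,\qquad S^{-1}WS=\nu e^T-e\nu^T,\qquad \dot\nu=S^{-1}U_\gamma .
\end{equation}
Conversely, every $C^1$ map $\nu:[0,\infty)\to e^\perp$ comes from a target: solve $\dot S=S(\nu e^T-e\nu^T)$ with $S(0)=I$, and put $q_\gamma=Se$.

The following is \cite[Proposition 3.2]{CKS} with the centrifugal term included.

\begin{proposition}\label{prop:frame}
In the variables $x_i=S^{-1}q_i$ and $v_i=S^{-1}(p_i-Wq_i)$, system \eqref{main} reads
\begin{equation}\label{struct}
\dot x_i=v_i,\qquad
\dot v_i=-\|v_i\|^2x_i+f_i(t,x)+c_q\Pi_{x_i}e-c_pv_i+S^{-1}(U_i-U_i^*).
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $q_i=Sx_i$ twice, we get
\[
\dot p_i=S\ddot x_i+\dot Wq_i+2Wp_i-W^2q_i .
\]
We have $\Pi_{q_i}Wp_i=\ip{w_\gamma}{q_i}q_i\times p_i$ and $\Pi_{q_i}W^2q_i=\ip{w_\gamma}{q_i}\Pi_{q_i}w_\gamma$. Hence $\Pi_{q_i}\dot p_i=S\Pi_{x_i}\ddot x_i+U_i^*$, which is the tangential part of \eqref{struct}. The normal part follows from $\|x_i\|=1$.
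\end{proof}

\subsection{Tracking in the plane}
For Theorems \ref{thm2} and \ref{thm3} we use the time variable $\sqrt{c_q}\,t$. This divides $s,c_p$ by $\sqrt{c_q}$ and $a,\Sigma,m$ by $c_q$. It leaves $\RR$, $\RR_0$, $\delta$, $\Theta$ and $aG$ unchanged. In these units we write
\begin{equation}\label{units}
c_q=1,\qquad c_p=\beta,\qquad b=\min\{1,\beta\},\qquad m=b^2 .
\end{equation}
Let $g$ solve $\ddot g+\beta\dot g+g=0$ with $g(0)=0$ and $\dot g(0)=1$.

\begin{lemma}\label{lem:g}
In the units \eqref{units}, we have $1/b\le G\le3/b$ and
\[
\int_0^\infty|g|\,dt=G,\qquad \int_0^\infty|\dot g|\,dt\le\frac4\beta,\qquad \int_0^\infty t|g|\,dt\le CG\max\{\beta,\beta^{-1}\},
\]
with $C$ absolute. Consequently $\RR_0\le4s/\beta$, and $\RR_0\le aG$ if $\|U_\gamma\|\le a$.
\end{lemma}

\begin{proof}
The Laplace transform of $g$ is $(\tau^2+\beta\tau+1)^{-1}$. Its values at $\tau=0$ and $\tau=\mathrm i$ give $\int|g|\ge1/b$.

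If $\beta\ge2$, then $g$ is nonnegative and unimodal, with $\int g=1$ and $\int tg=\beta$. Since $\dot g+\beta g\le1$, we get $\int|\dot g|=2\max g\le2/\beta$.

If $\beta<2$, then $g=e^{-\beta t/2}\sin(\omega t)/\omega$ with $\omega=\sqrt{1-\beta^2/4}$. Summing over half-periods gives
\[
\int|g|=\coth\frac{\pi\beta}{4\omega}\le1+\frac4{\pi\beta}.
\]
The other two bounds follow from $|g|\le e^{-\beta t/2}\min\{t,1/\omega\}$ and $|\dot g|\le(1+\beta t/2)e^{-\beta t/2}$.

Finally, $\xi_0=-g*\dot\nu+o(1)=-\dot g*\nu+o(1)$ as $t\to\infty$.
\end{proof}

\section{Conformal variations of the configuration energy}\label{sec3}

In this section the weights are symmetric, analytic and independent of time. Put
\[
u(x,y)=\tfrac12\|x-y\|^2,\qquad u_{ij}=u(x_i,x_j),\qquad \bar x=\frac1N\sum_ix_i,\qquad \rho=\|\bar x\|.
\]
The configuration energy is
\[
V=V_{\rm int}+c_q(1-\ip{\bar x}e),\qquad V_{\rm int}=\frac1{2N^2}\sum_{i,j}\int_0^{u_{ij}}\sigma_{ij}(2r)\,dr .
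\]
Give $(\bbs^2)^N$ the metric $|v|^2=\frac1N\sum_i\|v_i\|^2$. For $U_i=U_i^*$, system \eqref{struct} becomes
\begin{equation}\label{grad}
\nabla_t\dot x=-\nabla V(x)-c_p\dot x ,
\end{equation}
and the energy $\E=\frac12|v|^2+V$ satisfies $\dot\E=-c_p|v|^2$. We shall also use the rotation-invariant function
\[
\widetilde V(x)=\min_{R\in SO(3)}V(Rx)=V_{\rm int}+c_q(1-\rho).
\]

For $A,B\in\bbr^3$, let $X_A(x)=\Pi_xA$ and $Y_B(x)=B\times x$. The sums $X_A+Y_B$ are exactly the conformal vector fields of $\bbs^2$. A vector field acts on a function of several points by moving all of them at once. Define $\Delta=\sum_{k=1}^3X_{e_k}^2$, where $e_1,e_2,e_3$ is an orthonormal basis. From $u=1-\ip xy$ we obtain
\begin{equation}\label{Xu}
\begin{gathered}
X_Au=-\ip A{x+y}\,u,\\
X_A^2u=\big(\ip A{x+y}^2+\ip Ax^2+\ip Ay^2-2\|A\|^2\big)u,\qquad \Delta u=-2u^2 .
\end{gathered}
\end{equation}

\subsection{Instability of the unwanted equilibria}

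\begin{lemma}\label{lem:moment}
Let $\rho>0$, $Q=N^{-2}\sum_{i,j}u_{ij}^2$ and $J=\sum_k(X_{e_k}\rho)^2$. Then
\[
\Delta\rho^2=2Q,\qquad \Delta\rho=\frac{Q-J}\rho,\qquad J\le\frac23Q .
\]
Equality holds in the last relation if $N=3$ and the points form an equilateral triangle.
\end{lemma}

\begin{proof}
The two identities follow from $1-\rho^2=N^{-2}\sum u_{ij}$ and \eqref{Xu}. Let $n=\bar x/\rho$, write $x_i=z_in+\xi_i$ with $\xi_i\perp n$, and put
\[
M=\frac1N\sum_ix_ix_i^T,\qquad T=\frac1N\sum_i\|\xi_i\|^2,\qquad c=\frac1N\sum_iz_i\xi_i .
\]
Then $X_A\rho=\ip A{(I-M)n}$, so $J=T^2+\|c\|^2$. By the Cauchy--Schwarz inequality, $\rho^2\le1-T$. The $2\times2$ block of $M$ on $n^\perp$ has trace $T$, so its squared Frobenius norm is at least $T^2/2$. Therefore
\[
Q=1-2\rho^2+\tr M^2\ge1-2(1-T)+(1-T)^2+2\|c\|^2+\frac{T^2}2\ge\frac32J .
\]
For an equilateral triangle, $c=0$ and $u_{ij}=3T/2$ for $i\ne j$. Hence $Q=3T^2/2=3J/2$.
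\end{proof}

\begin{proposition}\label{prop:saddle}
Assume that the weights are as in Theorem \ref{thm1}(1), or that they all equal a constant $\sigma\ge-c_q$. Then the Hessian of $V$ has a negative eigenvalue at every critical point other than $(e,\dots,e)$.
\end{proposition}

\begin{proof}
Let $x$ be a critical point with positive semidefinite Hessian. Since $V_{\rm int}$ is rotation-invariant, the first and second variations along rotations give $\bar x=\rho e$. We must show that $\rho=1$.

Suppose that $\rho=0$. Then $V$ is constant on the rotation orbit of $x$. The Hessian is semidefinite, so each $Y_B$ lies in its kernel. This means that the function $Y_BV=c_q\ip{\bar x}{B\times e}$ is critical at $x$. Hence $\Pi_{x_1}(B\times e)=0$ for all $B$, which is impossible.

Suppose that $0<\rho<1$, so that $Q>0$. For $x'$ near $x$, choose $R(x')\in SO(3)$ smoothly, with $R(x)=I$, so that $R(x')$ sends the mean of $x'$ to a positive multiple of $e$. Then $\widetilde V(x')=V(R(x')x')$. Thus $x$ is a critical point of $\widetilde V$ with positive semidefinite Hessian, and $\Delta\widetilde V(x)\ge0$.

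Let $\sigma_*$ be a lower bound for the weights. Since they are nonincreasing, \eqref{Xu} and the chain rule give $\Delta V_{\rm int}\le-\sigma_*Q$. Hence
\[
\Delta\widetilde V\le-\sigma_*Q-c_q\frac{Q-J}\rho .
\]
If $\sigma_*=-c_q/3$, Lemma \ref{lem:moment} bounds the right side by $\frac13c_qQ(1-1/\rho)<0$. For a common weight $\sigma\ge-c_q$, the function $\widetilde V=\frac\sigma2(1-\rho^2)+c_q(1-\rho)$ has nonzero derivative in $\rho$. Criticality then forces $J=0$, and $\Delta\widetilde V\le c_qQ(1-1/\rho)<0$. Both cases give a contradiction.
\end{proof}

\subsection{Trapping by attraction}
By \eqref{Xu}, an attractive link can only decrease $\Delta\widetilde V$. We now show that a configuration at which $\Delta$ of the energy is positive can be made stable by adding points and attractive links.

\begin{proposition}\label{prop:trap}
Let $o_1,o_2,o_3\in\bbs^2$ be linearly independent. Let $\Psi$ be a continuous rotation-invariant function on $(\bbs^2)^3$ that is smooth near $o=(o_1,o_2,o_3)$ and satisfies $\Delta\Psi(o)>0$. Then there are a finite set $Z\subset\bbs^2$ containing the $o_k$, and numbers $\ell_{xy}\ge0$, such that the function
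\[
F(\phi)=\Psi\big(\phi(o_1),\phi(o_2),\phi(o_3)\big)+\sum_{\{x,y\}\subset Z}\ell_{xy}\,u(\phi(x),\phi(y)),\qquad \phi\in(\bbs^2)^Z,
\]
has the following property. The inclusion $\iota:Z\to\bbs^2$ has a rotation-invariant open neighborhood $O$ such that $F(\iota)<\min_{\partial O}F$ and $\phi(o_1)\ne\phi(o_2)$ on $\overline O$.
\end{proposition}

\begin{proof}
Consider the manifold
\[
\Gamma_Z=\{\phi\in(\bbs^2)^Z:\ \phi(o_1)=o_1,\ \phi(o_2)\perp o_1\times o_2\}.
\]
Near $\iota$ it is a slice for the action of $SO(3)$. It suffices to find $Z$ and $\ell$ such that $F|_{\Gamma_Z}$ has zero gradient and positive definite Hessian at $\iota$. We can then take for $O$ the union of the rotations of a small ball in $\Gamma_Z$. Suppose that no such $Z$ and $\ell$ exist.

\smallskip
\emph{Step 1: separation.} Fix $Z$ and a chart of $\Gamma_Z$ at $\iota$. As $\ell\ge0$ varies, the pairs (gradient, Hessian) of $F$ form a convex set. This set misses the convex cone of pairs $(0,H)$ with $H$ positive definite. Hence some nonzero linear functional $L$ is nonpositive on the first set and nonnegative on the cone. Thus $L$ is a second-order operator at $\iota$ with positive semidefinite principal part. It is nonpositive on $\Psi$ and on each function $u(\phi(x),\phi(y))$.

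By the chain rule, $L$ acts on functions $\Phi$ on the ambient space $(\bbr^3)^Z$ by
\begin{equation}\label{L}
L\Phi=D\Phi[\zeta]+\sum_\alpha D^2\Phi[\xi_\alpha,\xi_\alpha],
\end{equation}
where $\zeta(x)\in\bbr^3$ and $\xi_\alpha(x)\in T_x\bbs^2$ for $x\in Z$. Applying $L$ to $\|\phi(x)\|^2$ and to $u(\phi(x),\phi(y))$, we find
\begin{gather}
\ip x{\zeta(x)}=-\sum_\alpha\|\xi_\alpha(x)\|^2,\label{c1}\\
\sum_\alpha\|\xi_\alpha(x)-\xi_\alpha(y)\|^2+\ip{x-y}{\zeta(x)-\zeta(y)}\le0 .\label{c2}
\end{gather}
By the definition of $\Gamma_Z$, each field $Y$ among $\zeta$ and the $\xi_\alpha$ satisfies
\begin{equation}\label{c3}
Y(o_1)=0,\qquad Y(o_2)\perp o_1\times o_2 .
\end{equation}
Since $L\neq0$, \eqref{c1} shows that $\zeta\ne0$. We normalize $\max_Z\|\zeta\|=1$.

\smallskip
\emph{Step 2: a nonzero limit.} Take increasing finite sets $Z_n$ with dense union $Z_\infty$, and let $\zeta^n,\xi^n_\alpha$ be given by Step 1. Along a subsequence, $\zeta^n(x)$ and $\sum_\alpha\xi^n_\alpha(x)\xi^n_\alpha(y)^T$ converge for all $x,y\in Z_\infty$. A positive semidefinite kernel on a countable set is a Gram kernel in $\ell^2$. We therefore obtain $\zeta$ and countably many tangent fields $\xi_\alpha$ on $Z_\infty$ that satisfy \eqref{c1}--\eqref{c3} and $\|\zeta\|\le1$. With $L$ defined by \eqref{L}, we still have $L\Psi\le0$.

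We claim that $\zeta\not\equiv0$. Choose $y_n\in Z_n$ with $\|\zeta^n(y_n)\|=1$. We may assume that $y_n\to y$ and $\zeta^n(y_n)\to\zeta_*$. If $\zeta\equiv0$, then \eqref{c1} and \eqref{c2} for the pair $x,y_n$ give in the limit
\[
-\ip y{\zeta_*}+\ip{y-x}{\zeta_*}\le0,\qquad x\in Z_\infty .
\]
So $\ip x{\zeta_*}\ge0$ on a dense subset of $\bbs^2$, contrary to $\|\zeta_*\|=1$.

By \eqref{c2}, the $\ell^2$-valued map $(\xi_\alpha)_\alpha$ is H\"older continuous, so it extends continuously to $\bbs^2$. For $x\notin Z_\infty$, let $\zeta(x)$ be the lexicographically least point over $x$ in the closure of the graph of $\zeta$. This gives a bounded Borel field, and \eqref{c1} and \eqref{c2} hold on all of $\bbs^2$.

\smallskip
\emph{Step 3: the fields $\xi_\alpha$ are conformal.} For a smooth probability density $\chi$ on $SO(3)$ and a bounded Borel field $Y$, put
\[
Y^\chi(x)=\int_{SO(3)}\chi(R)R^{-1}Y(Rx)\,dR .
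\]
This field is smooth, and it converges to $Y$ in $L^2$ as $\chi$ concentrates at the identity. By Jensen's inequality, $\xi_\alpha^\chi$ and $\zeta^\chi$ satisfy \eqref{c2}. Divide by $\|x-y\|^2$ and let $y\to x$ in two orthogonal directions. We get
\[
\sum_\alpha\|d\xi_\alpha^\chi\|^2\le-\dv\zeta^\chi ,
\]
where $d$ is the differential of an $\bbr^3$-valued map and $\dv$ is the surface divergence. The divergence theorem gives $\int\dv\zeta^\chi=2\int\ip x{\zeta^\chi}=2\int\ip x\zeta$. By \eqref{c1} and lower semicontinuity, each $\xi_\alpha$ lies in $H^1$, and
\begin{equation}\label{H1}
\sum_\alpha\int_{\bbs^2}\|d\xi_\alpha\|^2\le2\sum_\alpha\int_{\bbs^2}\|\xi_\alpha\|^2<\infty .
\end{equation}

For a tangent field $Y$, we have $\|dY\|^2=\|\nabla Y\|^2+\|Y\|^2$. By Bochner's formula, the integral of this expression is the quadratic form of the Hodge Laplacian on one-forms. On $\bbs^2$ its eigenfields are the gradients of nonconstant spherical harmonics and their rotations by a right angle. Its least eigenvalue is therefore $2$, with eigenspace $\{X_A+Y_B\}$. Thus \eqref{H1} forces
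\[
\xi_\alpha=X_{A_\alpha}+Y_{B_\alpha},\qquad \sum_\alpha\big(\|A_\alpha\|^2+\|B_\alpha\|^2\big)<\infty .
\]

\smallskip
\emph{Step 4: $L$ is a multiple of $\Delta$.} Let $\Phi$ be a smooth rotation-invariant function of finitely many points. Since $Y_B\Phi=0$, we can rewrite \eqref{L} as
\[
L\Phi=\sum_\alpha X_{A_\alpha}^2\Phi+\omega\Phi,\qquad
\omega=\zeta-\sum_\alpha d\xi_\alpha[\xi_\alpha]+\sum_\alpha[Y_{B_\alpha},X_{A_\alpha}].
\]
The field $\omega$ is bounded, and it is tangent by \eqref{c1}. Put $K=\sum_\alpha A_\alpha A_\alpha^T$. By \eqref{Xu}, inequality \eqref{c2} becomes
\begin{equation}\label{c4}
\ip{x-y}{\omega(x)-\omega(y)}+\big(\ip{K(x+y)}{x+y}+\ip{Kx}x+\ip{Ky}y-2\tr K\big)u(x,y)\le0 .
\end{equation}
This is linear in $(\omega,K)$, so it also holds for $\omega^\chi$ and $K^\chi=\int\chi(R)R^{-1}KR\,dR$. Letting $y\to x$ in a unit tangent direction $\tau$, we obtain
\[
\ip\tau{\nabla_\tau\omega^\chi}+h(x)\le0,\qquad h(x)=3\ip{K^\chi x}x-\tr K^\chi .
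\]
The left side has mean zero over the unit tangent bundle, so it vanishes identically. Hence $\omega^\chi$ is conformal, with divergence $-2h$. But $h$ is even, whereas $\dv(X_A+Y_B)=-2\ip Ax$ is odd. It follows that $h=0$ and that $\omega^\chi$ is a rotation field.

Letting $\chi$ concentrate, we get $K=cI$ with $c\ge0$, and $\omega=Y_B$ almost everywhere for some $B$. For any fixed $x$, \eqref{c4} now gives
\[
\ip{x-y}{\omega(x)-Y_B(x)}\le2c\,u(x,y)^2
\]
for almost every $y$, and hence for every $y$. Letting $y\to x$ shows that $\omega(x)=Y_B(x)$.

Therefore $0\ge L\Psi=c\,\Delta\Psi(o)$. So $c=0$, and all $A_\alpha$ vanish. A rotation field that satisfies \eqref{c3} is zero. Thus all $\xi_\alpha$ vanish, and then $\zeta=\omega=Y_B$ vanishes too. This contradicts Step 2.
\end{proof}

\section{Reduction to a linear system in the plane}\label{sec4}

In this section $U_i=0$, we use the units \eqref{units}, and $C$ denotes absolute constants. By \eqref{bounds}, the coupling forces are tangent and satisfy
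\begin{equation}\label{f}
\begin{gathered}
\|f_i\|\le\Sigma,\qquad \|f_i\|\le2\Sigma\max_j\|q_j-q_\gamma\|,\\
\|f_i(t,q)-f_i(t,q')\|\le C\Sigma\max_j\|q_j-q_j'\|.
\end{gathered}
\end{equation}
Apart from continuity, we use no other property of them.

\subsection{A dichotomy for one agent}

\begin{lemma}\label{lem:dich}
There is an absolute constant $\eta_0>0$ such that the following holds. Let $(q,p)\in T\bbs^2$ solve
\[
\dot q=p,\qquad \dot p=-\|p\|^2q+\Pi_qq_\gamma+\beta(Wq-p)+f(t),
\]
where $f\perp q$ is continuous. Assume that $\|p_\gamma\|,\|f\|\le\eps$ and $0<\eta:=\eps/b\le\eta_0$. Then there is $\varsigma\in\{1,-1\}$ such that
\[
\limsup_{t\to\infty}\big(\|q-\varsigma q_\gamma\|+\|p\|\big)\le C\eta .
\]
Moreover, $\varsigma=1$ if at some time
\begin{equation}\label{capture}
1+\ip q{q_\gamma}>\|p\|+\|p\|^2+512\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
z=\ip q{q_\gamma},\qquad r=\sqrt{1-z^2},\qquad k=\ip p{q_\gamma},\qquad D=\sqrt{\|p\|^2+r^2}.
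\]
Then $|k|\le r\|p\|\le D^2/2$, and both $|\ip{p_\gamma}q|$ and $|\ip{q_\gamma}f|$ are at most $\eps r$. Differentiating, we find
\begin{equation}\label{ids}
\begin{gathered}
\dot z=k+\ip{p_\gamma}q,\qquad
\tfrac12\tfrac d{dt}\|p\|^2=k-\beta\|p\|^2+\ip{\beta Wq+f}p,\\
\dot k+\beta\dot z=r^2-z\|p\|^2+\ip{p_\gamma}p+\ip{q_\gamma}f .
\end{gathered}
\end{equation}
In particular, $p$ is bounded, and
\begin{equation}\label{speed}
\limsup\|p\|\le\beta^{-1}\limsup r+2\eps\qquad\text{if }\beta\ge1 .
\end{equation}
Define
\[
H=\frac12\|p\|^2+\Big(1+\frac{\beta^2}2\Big)(1-z)-\frac\beta2k,\qquad
\HH=\frac{2H}{2+\beta^2}=1-z+\frac{\|p\|^2-\beta k}{2+\beta^2}.
\]
By \eqref{ids},
\begin{equation}\label{Hdot}
\dot H\le-\frac\beta2D^2+2(1+\beta)\eps D\le-\frac\beta2D(D-8\eta).
\end{equation}
From $\beta|k|\le\frac23\|p\|^2+\frac38\beta^2r^2$ and $1-|z|\le r^2\le2(1-z)$, we also get
\begin{equation}\label{Hsize}
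\begin{gathered}
\HH\ge\frac{1-z}4+\frac{\|p\|^2}{3(2+\beta^2)},\\
\HH\le2D^2\ \text{ if }z\ge0,\qquad |\HH-2|\le2D^2\ \text{ if }z\le0 .
\end{gathered}
\end{equation}
Let $\theta=512\eta^2$.

\smallskip
\emph{Case 1: $\HH<2-\theta$ at some time.} This case includes \eqref{capture}. While $\theta<\HH<2-\theta$, we have $D>16\eta$ and thus $\dot H\le-64\beta\eta^2$. Hence $\HH\le\theta$ at all late times. The conclusion with $\varsigma=1$ follows from \eqref{Hsize}, together with \eqref{speed} when $\beta\ge1$.

\smallskip
\emph{Case 2: $\HH\ge2-\theta$ at all times.} Then $D\ge1/2$ whenever $z\ge-3/4$. On the set $D\ge80\eps$, define
\[
\widetilde H=H\quad\text{if }\beta\ge\tfrac14,\qquad \widetilde H=H-48\eps\,\frac kD\quad\text{if }\beta<\tfrac14 .
\]
We claim that
\begin{equation}\label{Htilde}
\frac d{dt}\widetilde H\le-\frac\beta4D^2\qquad\text{when }D\ge80\eps .
\end{equation}
For $\beta\ge1/4$ this follows from \eqref{Hdot}, because $\eta\le4\eps$. For every $\beta$, \eqref{ids} gives
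\begin{equation}\label{kD}
\dot k=r^2-z\|p\|^2-\beta k+R_1,\qquad D\dot D=(1-z)k-\beta\|p\|^2+R_2,
\end{equation}
with $|R_1|,|R_2|\le(2+\beta)\eps D$. So, for $\beta<1/4$ and $D\ge80\eps$,
\[
\frac d{dt}\frac kD\ge\frac{r^2-z\|p\|^2}D-\frac{(1-z)k^2+\beta kr^2}{D^3}-5\eps
\ge\frac{r^2-z\|p\|^2}D-\frac{11}{16}D .
\]
If $z\le-3/4$, this is at least $D/16$, and \eqref{Htilde} follows from \eqref{Hdot}. Otherwise it is at least $-2D$, so that $\frac d{dt}\widetilde H\le-\frac\beta2D^2+99\eps D$. This also gives \eqref{Htilde}, because $D\ge1/2$ and $\eps/\beta\le\eta_0$.

Since $\widetilde H$ is bounded below along the solution, $D\le80\eps$ at arbitrarily late times. Let $(t_1,t_2)$ be an interval on which $D>80\eps$, with $D=80\eps$ at both ends. At the ends $z<0$, so $|\widetilde H-2-\beta^2|\le C(1+\beta^2)\eps^2$ by \eqref{Hsize}. Hence
\begin{equation}\label{exc}
\int_{t_1}^{t_2}D^2\,dt\le C\,\frac{1+\beta^2}\beta\,\eps^2 .
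\end{equation}

If $\beta\le2$, then \eqref{kD} gives $\frac d{dt}D^2\le CD^2$ on $(t_1,t_2)$. By \eqref{exc}, $D^2\le C\eps^2/\beta\le C\eta^2$ at all late times. This forces $z<-3/4$ and proves the conclusion with $\varsigma=-1$.

If $\beta\ge2$, then \eqref{ids} gives $\frac d{dt}(z+k/\beta)\le2D^2/\beta$ on $(t_1,t_2)$. By \eqref{exc}, $1+z+k/\beta\le C\eps^2$ at all late times. Put $d=\limsup\|q+q_\gamma\|$. Since $r^2\le\|q+q_\gamma\|^2=2(1+z)$, estimate \eqref{speed} yields
\[
\frac{d^2}2\le C\eps^2+\frac d\beta\Big(\frac d\beta+2\eps\Big)\le C\eps^2+\frac{d^2}4+d\eps .
\]
Thus $d\le C\eps$, and \eqref{speed} completes the proof.
\end{proof}

\subsection{The antipodal alternative is negligible}
Write
\[
S^{-1}q_i=z_ie+\xi_i,\qquad S^{-1}p_i=k_ie+y_i,\qquad \xi_i,y_i\in e^\perp .
\]
Fix signs $\varsigma_i$. Where $\varsigma_iz_i>0$, the pair $(\xi_i,y_i)$ is a coordinate system, with
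\[
z_i=\varsigma_i\sqrt{1-\|\xi_i\|^2},\qquad k_i=-\frac{\ip{\xi_i}{y_i}}{z_i},\qquad \|p_i\|^2=\|y_i\|^2+k_i^2 .
\]
We apply $S^{-1}$ to \eqref{main}, use \eqref{frame}, and project onto $e^\perp$. This gives
\begin{equation}\label{coord}
\dot\xi_i=y_i-\varsigma_i\nu+A_i,\qquad \dot y_i+\beta\dot\xi_i+\varsigma_i\xi_i=B_i,
\end{equation}
where
\[
A_i=(\varsigma_i-z_i)\nu,\qquad B_i=(\varsigma_i-z_i)\xi_i-\|p_i\|^2\xi_i-k_i\nu+\Pi_eS^{-1}f_i .
\]
Neither $\beta$ nor the target's acceleration appears in $A_i$ or $B_i$.

\begin{lemma}\label{lem:null}
There is an absolute constant $\varrho\in(0,1/2)$ such that the following holds. If $s,\Sigma\le\varrho$ and some $\varsigma_i$ equals $-1$, then the initial states for which
\[
\limsup_{t\to\infty}\big(\|q_i-\varsigma_iq_\gamma\|+\|p_i\|\big)<\varrho\qquad\text{for all }i
\]
form a null set.
\end{lemma}

\begin{proof}
For an integer $T\ge0$, let $\mathcal Z_T$ be the closed set of states at time $T$ whose solutions satisfy $\|\xi_i\|,\|y_i\|\le\varrho$ and $\varsigma_iz_i>0$ for all $i$ and all $t\ge T$. It suffices to show that $\mathcal Z_T$ is null.

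Take two such solutions and denote their differences by hats. By \eqref{f} and the formulas above,
\begin{equation}\label{lip}
\|\hat A_i\|+\|\hat B_i\|\le C\varrho\max_j\big(\|\hat\xi_j\|+\|\hat y_j\|\big).
\end{equation}
Let $\lambda\in(0,1)$ solve $\lambda^2+\beta\lambda=1$. Suppose that at time $T$
\begin{equation}\label{slice}
\hat\xi_i=\hat y_i=0\quad\text{if }\varsigma_i=1,\qquad \hat y_i=\lambda\hat\xi_i\quad\text{if }\varsigma_i=-1 .
\end{equation}
We show that the two solutions coincide. Since \eqref{slice} defines a subspace of positive dimension, Fubini's theorem then proves the lemma.

Put $\|h\|_*=\sup_{t\ge T}e^{-\lambda t/2}\|h(t)\|$. By variation of constants, a bounded solution of $\dot h=\vartheta h+\psi$ satisfies
\begin{equation}\label{voc}
\|h\|_*\le\frac{\|\psi\|_*}{|\re\vartheta-\lambda/2|}
\end{equation}
if $\re\vartheta>\lambda/2$, or if $\re\vartheta<\lambda/2$ and $h(T)=0$.

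Fix $i$, and let $\vartheta_1,\vartheta_2$ be the roots of $\vartheta^2+\beta\vartheta+\varsigma_i$, with $|\vartheta_1|\le|\vartheta_2|$. If $\varsigma_i=-1$, they are $\lambda$ and $-1/\lambda$. If $\varsigma_i=1$, then $\re\vartheta_1<0$, $\re\vartheta_2\le-\beta/2$ and $|\vartheta_2|\le\max\{1,\beta\}$. As $1/\lambda=\lambda+\beta$, in both cases
\[
|\vartheta_1|\le1,\qquad |\vartheta_2|\le\frac1\lambda,\qquad
\Big|\re\vartheta_1-\frac\lambda2\Big|\ge\frac\lambda2,\qquad \frac\lambda2-\re\vartheta_2\ge\frac1{2\lambda}.
\]
By \eqref{coord}, the functions $h_1=\hat y_i-\vartheta_2\hat\xi_i$ and $h_2=\hat y_i-\vartheta_1\hat\xi_i$ satisfy
\[
\dot h_l=\vartheta_lh_l+\vartheta_l\hat A_i+\hat B_i,\qquad l=1,2 .
\]
With $E_i=\|\hat A_i\|_*+\|\hat B_i\|_*$, \eqref{slice} and \eqref{voc} give $\|h_1\|_*\le2E_i/\lambda$ and $\|h_2\|_*\le2E_i$.

If $\varsigma_i=-1$, then $\hat\xi_i=(h_1-h_2)/(\lambda+\lambda^{-1})$. If $\varsigma_i=1$, we apply \eqref{voc} to $\frac d{dt}\hat\xi_i=\vartheta_2\hat\xi_i+h_1+\hat A_i$. In either case $\|\hat\xi_i\|_*\le6E_i$, and hence $\|\hat y_i\|_*\le8E_i$. For small $\varrho$, these bounds and \eqref{lip} force all differences to vanish.
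\end{proof}

\subsection{Comparison with the planar error}
Let $\PP=\limsup_{t\to\infty}\max_i\|p_i\|$.

\begin{lemma}\label{lem:comp}
Every solution with $\RR<1$ satisfies
\[
|\RR-\RR_0|\le\frac Cb\big(\RR^2+\PP^2+s^2+\Sigma\big)\RR .
\]
\end{lemma}

\begin{proof}
From some time on, \eqref{coord} holds with all $\varsigma_i=1$. The pair $(\xi_0,\dot\xi_0+\nu)$ solves the same system with $A_i=B_i=0$. Hence
\[
\xi_i-\xi_0=\dot g*A_i+g*B_i+o(1),
\]
where the convolutions start at that time. Since $0\le1-z_i\le\|\xi_i\|^2$ and $|k_i|\le\|\xi_i\|\|p_i\|$, we have
\[
\limsup\|A_i\|\le s\RR^2,\qquad \limsup\|B_i\|\le(\RR^2+\PP^2+s\PP+2\Sigma)\RR .
\]
Also $0\le\|q_i-q_\gamma\|-\|\xi_i\|\le\|\xi_i\|^3$. Lemma \ref{lem:g} now gives the claim.
\end{proof}

\section{Asymptotic analysis: complete and practical rendezvous}\label{sec5}

\subsection{Complete rendezvous}
We use two standard results.
\begin{itemize}
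\item \emph{\L ojasiewicz inequality} \cite{Loj}. Let $H$ be real analytic near a compact set, and let $H_\infty\in\bbr$. There are $\theta\in(0,1)$ and $C>0$ such that $|H-H_\infty|^\theta\le C|dH|$ at all points of the set where $|H-H_\infty|$ is small enough.
\item \emph{Center-stable manifold theorem} \cite[Theorem III.7]{Shub}. Suppose that the derivative of a smooth diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that all points whose forward orbits stay in it lie on a $C^1$ disc of positive codimension.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm1}(1) and (3)]
We first show that every solution of \eqref{grad} converges, by the argument of Haraux and Jendoubi \cite{HJ}. The orbit is bounded because $\E$ is nonincreasing. Put $H=\E+\eps\ip{\nabla V}v$ and $n=|v|+|\nabla V|$. For small $\eps>0$,
\[
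\dot H=-c_p|v|^2+\eps\big(\nabla^2V[v,v]-|\nabla V|^2-c_p\ip{\nabla V}v\big)\le-c\,n^2
\]
with $c>0$. Along the orbit, both $|dH|$ and the phase velocity are $O(n)$. Let $H_\infty=\lim H$. Either the solution is stationary, or the \L ojasiewicz inequality gives $-\frac d{dt}(H-H_\infty)^{1-\theta}\ge c'n$ at late times, with $c'>0$. So the orbit has finite length and converges to an equilibrium $(x_\infty,0)$.

If $x_\infty\ne(e,\dots,e)$, Proposition \ref{prop:saddle} gives a negative eigenvalue $-\ell$ of $\nabla^2V(x_\infty)$. The positive root of $\vartheta^2+c_p\vartheta=\ell$ is then an eigenvalue of the linearized system. Apply the center-stable manifold theorem to the time-one map, and cover all such equilibria by countably many of the resulting neighborhoods. A solution that converges to one of these equilibria lies on one of countably many null sets at some integer time. Hence almost every solution converges to $x_i=e$, $v_i=0$. This argument includes the case $\sigma=-c_q$.

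At this equilibrium the linearized system is
\[
\ddot\xi+c_p\dot\xi+(c_qI+\mathcal L)\xi=0 .
\]
If $\sigma_*$ is a lower bound for the weights, then $\lambda_1\ge c_q+\min\{0,\sigma_*\}$. So $\lambda_1>0$ in (1), and also in (3) when $\sigma>-c_q$. The linear flow splits into scalar oscillators and has norm $O((1+t)e^{-\mu t})$. The basin of the equilibrium is therefore open, and the solutions in it are $O(e^{-3\mu t/4})$. The nonlinear terms are then $O(e^{-3\mu t/2})$, and variation of constants gives \eqref{rate}.

Finally, if $N\ge2$ and $\sigma<-c_q$, then $\lambda_1=c_q+\sigma<0$. By the center-stable manifold theorem, only a null set of solutions has $x_i\to e$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(2)]
By rescaling time we may take $c_q=1$. For weights $\sigma_{ij}=-\kappa+N^2\ell_{ij}$ with $\ell_{ij}=\ell_{ji}\ge0$, we have
\[
\widetilde V=1-\frac\kappa2+\psi(\rho)+\sum_{i<j}\ell_{ij}u_{ij},\qquad \psi(\rho)=\frac\kappa2\rho^2-\rho .
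\]
Let $\Psi(x_1,x_2,x_3)=\psi(\|x_1+x_2+x_3\|/3)$. Choose an equilateral triangle $o$ whose mean has length $\rho_0\in(\frac1{3\kappa},1)$. Its vertices are linearly independent, and Lemma \ref{lem:moment} gives
\[
\Delta\Psi(o)=\Big(\kappa-\frac1{3\rho_0}\Big)Q>0 .
\]
Let $Z$, $\ell_{xy}$, $F$ and $O$ be given by Proposition \ref{prop:trap}.

Take one agent for each point of $Z$, with the links $\ell_{xy}$. Add $n$ copies of each of the three agents $o_k$, so that $N=|Z|+3n$. Call a configuration \emph{clustered} if each copy has the same position as its original. Let $\hat\iota$ be the clustered extension of $\iota$, and let $\hat O=O\times(\bbs^2)^{3n}$.

On clustered configurations, $\bar x$ differs from the mean of the three originals by at most $2|Z|/N$. So $\widetilde V-F\to1-\kappa/2$ uniformly on them as $n\to\infty$. Fix $n$ so large that $\widetilde V>\widetilde V(\hat\iota)$ at all clustered points of $\partial\hat O$.

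Now link each copy to its original with $\ell_{ij}=\Lambda$. This adds a nonnegative term that vanishes exactly on clustered configurations. Before the addition, the set $\{x\in\partial\hat O:\widetilde V(x)\le\widetilde V(\hat\iota)\}$ is compact and contains no clustered point. Hence, for large $\Lambda$,
\[
\widetilde V(\hat\iota)<V_*:=\min_{\partial\hat O}\widetilde V .
\]
The set $\{(x,v):x\in\hat O,\ \E<V_*\}$ is open, and it contains a rotation of $\hat\iota$ at rest. It is forward invariant, because $\E$ is nonincreasing and $\E\ge\widetilde V$. On this set, the distance between the agents $o_1$ and $o_2$ is bounded away from zero. So complete rendezvous fails there.
\end{proof}

\subsection{Practical rendezvous}
We return to the units \eqref{units}, and take the absolute constant $\delta_0$ as small as the proofs require.

\begin{proof}[Proof of Theorem \ref{thm2}]
Lemma \ref{lem:dich} applies to each agent with $\eps=\sqrt{\delta_0}\,b$, and gives signs $\varsigma_i$. Let $\GG$ be the set of initial states for which all signs equal $1$; equivalently, $\RR<1$. By Lemma \ref{lem:null}, its complement is null. The set $\GG$ is open, since it consists of the states for which every agent satisfies \eqref{capture} at some time.

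For a fixed initial state and $m\to\infty$ in the original units, the rescaled initial velocities tend to zero, and $\eta$ can be taken arbitrarily small. If $q_i(0)\ne-q_\gamma(0)$ for all $i$, then \eqref{capture} holds at $t=0$ for large $m$. So the state belongs to $\GG$.

Now take a state in $\GG$. Apply Lemma \ref{lem:dich} again from a late time, with $\eps$ slightly larger than $s+2\Sigma\RR$. This is allowed by \eqref{f}, and it gives $\RR+\PP\le C(s+\Sigma\RR)/b$. Since $\Sigma/b\le\delta_0$, we obtain
\begin{equation}\label{apriori}
\RR+\PP\le\frac{Cs}b .
\end{equation}
For $\beta\le1$ this is the desired bound. For $\beta\ge1$, Lemma \ref{lem:comp} and \eqref{apriori} give
\begin{equation}\label{over}
|\RR-\RR_0|\le C(s^2+\Sigma)\RR\le\frac\RR2 .
\end{equation}
Hence $\RR\le2\RR_0\le8s/\beta$ by Lemma \ref{lem:g}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(1) By Lemma \ref{lem:g}, it suffices to prove that $|\RR-\RR_0|\le C\delta\RR$. For $\beta\ge1$ this is \eqref{over}.

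Let $\beta<1$ and $\mathcal V=\limsup\max_i\|v_i\|$. Then $|\mathcal V-\PP|\le s\le\sqrt\delta\,\beta$, so $\mathcal V\le C\sqrt\delta$ by \eqref{apriori}. By Proposition \ref{prop:frame}, $x_i$ solves the equation of Lemma \ref{lem:dich} with the resting target $e$ and the force $S^{-1}(f_i-U_i^*)$. Since $\|\dot w_\gamma\|=\|U_\gamma\|$, the norm of this force has upper limit at most
\[
\Sigma+a+3s^2+2s\mathcal V\le3\delta\beta^2+2\sqrt\delta\,\beta\mathcal V<\eta_0\beta .
\]
The lemma gives $\RR+\mathcal V\le C(\delta\beta+\sqrt\delta\,\mathcal V)$, and hence $\RR+\mathcal V\le C\delta\beta$. It follows that $\RR^2+\PP^2+s^2+\Sigma\le C\delta\beta^2$, and Lemma \ref{lem:comp} proves the claim.

\smallskip
(2) By (1), $\RR=0$ if and only if $\RR_0=0$, that is, $\dot g*\nu\to0$. The function $\nu$ is bounded and Lipschitz. So for any $t_n\to\infty$, a subsequence of $\nu(t_n+\cdot)$ converges locally uniformly on $\bbr$ to some $\nu_\infty$. By dominated convergence, $\RR_0=0$ if and only if
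\[
h(t):=\int_0^\infty\dot g(\tau)\nu_\infty(t-\tau)\,d\tau
\]
vanishes identically for every such limit. We have $\ddot h+\beta\dot h+h=\dot\nu_\infty$ in distributions, and $\int_0^\infty\dot g=0$. So $h\equiv0$ exactly when $\nu_\infty$ is constant. All limits are constant exactly when $\nu(t+\tau)-\nu(t)\to0$ for every $\tau>0$. By \eqref{frame}, this holds if $U_\gamma\to0$.

\smallskip
(3) By (1), we may replace $\RR$ by $\RR_0$. By Section \ref{sec2}, $\nu$ ranges over all $C^1$ maps with $\|\nu\|\le s$ and $\|\dot\nu\|\le a$. In our units $\Theta=\min\{s/\beta,a/b\}$, so Lemma \ref{lem:g} gives $\RR_0\le4\Theta$ and $\RR_0\le aG$. For the lower bounds, we take $\nu$ along a fixed direction.

First let $\omega=\min\{1,1/\beta\}$ and $\nu=\min\{s,a/\omega\}\sin\omega t$. Since $\beta\omega=b$,
\[
\RR_0=\frac{\omega\min\{s,a/\omega\}}{|1-\omega^2+\mathrm i\beta\omega|}\ge\frac\Theta{\sqrt2}.
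\]

Next let $T=s/a$. Choose a continuous $\alpha:[0,T]\to[-a,a]$ that vanishes at both ends and is close in $L^1$ to $a\operatorname{sgn}g(T-\cdot)$. Starting from rest, use the acceleration $\alpha$ and then $-\alpha$. The speed never exceeds $s$, and the target ends at rest. Repeat this maneuver, with pauses whose lengths tend to infinity. Then $\RR_0\ge|\int_0^Tg(T-t)\alpha(t)\,dt|$. By Lemma \ref{lem:g},
\[
\sup\RR_0\ge a\int_0^T|g|\,dt\ge aG\Big(1-\frac CT\max\{\beta,\beta^{-1}\}\Big).
\]
In the original units, the subtracted term in parentheses is $C(a/s)\max\{c_p/c_q,1/c_p\}$. It tends to zero in the stated limit.
\end{proof}

\section{Conclusion}\label{sec6}

With the control \eqref{Ustar} and symmetric, analytic, nonincreasing weights, attraction of any strength is compatible with almost global rendezvous. Repulsion is tolerated on every such network up to the strength $c_q/3$, and no further. Without the extra control, bounded target speed suffices for practical rendezvous, and for bounded acceleration and large gains the error agrees to leading order with that of one agent in the plane.

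Two questions remain open here. The proof of Theorem \ref{thm1}(2) gives no bound on the number of agents needed for a given $\kappa>1/3$. Also, the gain threshold in Theorem \ref{thm2} depends on $\Sigma$, and we do not know whether this dependence can be removed for symmetric attraction.

\appendix
\section{The centrifugal term}\label{app}

Consider the control printed in \cite[(1.5)]{CKS}, which consists of the first two terms of \eqref{Ustar}. By Proposition \ref{prop:frame}, it leaves in \eqref{struct} the force
\begin{equation}\label{centri}
\ip{S^{-1}w_\gamma}{x_i}\,\Pi_{x_i}S^{-1}w_\gamma .
\end{equation}

\begin{proposition}
Let all weights equal a constant $\sigma$, and let the target move on a great circle with constant speed $s>\sqrt{c_q}$. With this control, complete rendezvous fails on an open set that contains initial states arbitrarily close to $q_i=q_\gamma$, $p_i=p_\gamma$.
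\end{proposition}

\begin{proof}
Here $S^{-1}w_\gamma=w_\gamma$ is constant and orthogonal to $e$. By \eqref{centri}, the function
\[
\E'=\E-\frac1{2N}\sum_i\ip{w_\gamma}{x_i}^2
\]
is nonincreasing. Complete rendezvous implies $\liminf\E'\ge0$, so it fails on the open set $\{\E'<0\}$. At $x_i=e\cos\theta+s^{-1}w_\gamma\sin\theta$ and $v_i=0$, we have
\[
\E'=c_q(1-\cos\theta)-\tfrac12s^2\sin^2\theta ,
\]
which is negative for all small $\theta\ne0$.
\end{proof}

\begin{remark}
If \eqref{bounds} holds and $\Sigma+s^2\le\delta_0m$, the printed control does give complete rendezvous from almost every state. Indeed, the sum of the coupling force and \eqref{centri} satisfies \eqref{f} for the resting target $e$, with $\Sigma+s^2$ in place of $\Sigma$. The proof of Theorem \ref{thm2}, applied in the moving frame with target speed zero, then gives $\RR=0$.
\end{remark}

\end{document}
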